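# A Short Proof of the Mixed-Integer Linear Programming Reduction of Disjoint Bilinear Programs via Tight Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong, Sanner and Kumar proved that minimizing a disjointly linear piecewise bilinear function over one block of variables leaves a piecewise linear function, provided the minimum is well-defined. They deduced that a disjointly constrained bilinear program (DBLP) reduces to a mixed-integer linear program (MILP). We prove both results under the same proviso, replacing their symbolic variable elimination by one short argument about a ray. The proof uses no case calculus, theory of vertices or linear programming duality, and it covers strict inequalities, binary variables and unbounded regions. The MILP is written directly from the data, without enumeration, and adds one binary and one continuous variable for each inequality on the eliminated block. It uses indicator constraints, which we replace by explicit linear inequalities whenever the DBLP is bounded below.

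**Keywords:** Bilinear programming · Mixed-integer linear programming · Tight constraints

## 1 Introduction

We study the disjointly constrained bilinear program (DBLP)

$$
\begin{aligned}
\min_{x\in\mathcal X,\;y\in\mathcal Y}\quad & f(x,y)=c^\top x+x^\top Qy+d^\top y,\\
&\mathcal X=\{x\in\mathbb R^{n_x}: Ax\le a,\ x_k\in\{0,1\}\ \forall k\in K\},\\
&\mathcal Y=\{y\in\mathbb R^{n_y}: By\le b,\ y_l\in\{0,1\}\ \forall l\in L\}.
\end{aligned}\tag{1}
$$

The data are real, the index sets $K$ and $L$ may be empty, and $B$ has $m$ rows. Any sign constraints, and the bounds $0$ and $1$ on each binary variable, are included among the inequalities. We put $g(x)=\inf_{y\in\mathcal Y}f(x,y)$ for $x\in\mathcal X$.

Jeong, Sanner and Kumar [6, Proposition 1] showed that such a partial minimum, if well-defined, is piecewise linear even when $f$ is only piecewise bilinear with separate linear conditions on $x$ and $y$. Their MILP reduction [6, Corollary 1] follows. They remove the coordinates of $y$ one at a time. Each step builds piecewise linear bounds on a coordinate, substitutes them, factorizes a bilinear comparison, and checks that the resulting cases have the required form.

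Two older routes are known in special cases. The first, recalled in [6], minimizes over the vertices of the convex hull of $\mathcal Y$ [5]. It requires vertices to exist and leaves the work to the fundamental theorem of linear programming. An elementary proof of that theorem finds a null direction of the tight constraints, treats level and descending directions separately, and shows that a rank increases [3, Lemma 4.4]; see [10] for extensions. The second route linearizes the objective through duality or the Karush–Kuhn–Tucker (KKT) conditions [4, 11], and related formulations exist for bilinear programs [1, 8]. It rests on Farkas' lemma or an equivalent, and applies directly only to continuous variables.

Here we *fix one arbitrary feasible point for each pattern of tight constraints before looking at the objective*. If another point were better than all of these, the fixed point with the same pattern would supply a direction of strict descent. This removes the rank argument and the case distinction, and it eliminates all of $y$ at once. For the MILP, we use multipliers *without sign constraints*. Their existence is plain linear algebra, even when $y$ has binary coordinates.

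The ingredients have precedents, and our contribution is the short derivation. For polyhedra, the statement of Lemma 1 is a classical consequence of the theory of minimal faces [9, Ch. 8]. Moving until a new constraint becomes tight is standard [3], and rays from a chosen point of each face underlie pulling triangulations [2]. Substitution of finitely many test points is familiar from quantifier elimination [7]. The identity that linearizes our objective is of the kind used in [4].

## 2 Eliminating a Block of Variables: A Worked Example

We first run the argument on a small instance.

**Example 1.** Take the objective of [6, Example 1], but let $y$ range over a strip, which has no vertices:

$$
\min\ -2x+(x-1)(y_1+y_2)\quad\text{s.t.}\quad 0\le x\le 2,\quad 1\le y_1+y_2\le 4.
$$

Pick any point on each boundary line, say $v=(1,0)$ and $v'=(0,4)$, and fix $x$. Could a feasible $y$ be strictly better than both?

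If $y$ lay on a boundary line, the ray from the chosen point of that line through $y$ would stay feasible and drive the objective to $-\infty$. This is impossible, since the objective is bounded. If $y$ lay in the interior, the ray from $v$ through $y$ would have to leave the strip. It would do so at a still better boundary point, which we have just excluded. Hence

$$
g(x)=\min\{f(x,v),f(x,v')\}=\begin{cases}x\le1: & 2x-4\\ x>1: & -x-1.\end{cases}
$$

We can also avoid listing the points. Write $x-1=u_2-u_1$, allowing $u_1\ne0$ only if $y_1+y_2=1$, and $u_2\neq0$ only if $y_1+y_2=4$. The objective becomes $-2x-u_1+4u_2$, which is linear, and two binary variables express the two conditions.

## 3 Case Functions and Tight Constraints

This section recalls the function classes of [6] and records the one geometric fact that we need.

### 3.1 Case Functions

A function of $x$ is *linear piecewise linear* (LPWL) if it has finitely many disjoint and exhaustive cases, each given by a Boolean combination of linear inequalities and carrying an affine value or $\infty$. A function is *disjointly linear piecewise bilinear* (LPWB) if it has the form

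$$
f(x,y)=\begin{cases}\phi_i(x)\wedge\psi_i(y): & f_i(x,y)\qquad(i=1,\dots,n)\\ \text{otherwise}: & \infty.\end{cases}\tag{2}
$$

Here the cases are disjoint, $f_i(x,y)=e_i+c_i^\top x+x^\top Q_iy+d_i^\top y$, and $\phi_i,\psi_i$ are conjunctions of strict or weak linear inequalities. We omit cases whose $\psi_i$ is unsatisfiable.

Arbitrary Boolean combinations of inequalities, each in $x$ alone or in $y$ alone, reduce to (2) by splitting on the truth values of the inequalities. In particular, (2) covers binary variables and XOR conditions.

We call $g(x)=\inf_y f(x,y)$ *well-defined* if it never equals $-\infty$. This is the most permissive reading of the hypothesis in [6]. It allows infeasible $x$, and it allows infima that are unattained because of a strict inequality.

### 3.2 Tight Constraints

Let $\mathcal Y$ be any set of the form in (1). We write $B_T,b_T$ for the rows indexed by $T$, and $T(y)=\{j:B_jy=b_j\}$ for the set of rows *tight* at $y\in\mathcal Y$.

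Suppose that $B_{T(y)}r=0$. Along the line $y+tr$, the rows in $T(y)$ stay tight. In particular the binary coordinates stay fixed, since each sits at one of its bounds. Feasibility therefore depends only on the other rows, all of which are slack at $t=0$. This gives the following fact.

> **(∗)** If $y\in\mathcal Y$ and $B_{T(y)}r=0$, then $\{t:y+tr\in\mathcal Y\}$ is a closed interval with $0$ in its interior. At a finite endpoint, the rows in $T(y)$ and at least one further row are tight.

A *sample* of $\mathcal Y$ is a finite set $S\subseteq\mathcal Y$ such that every $y\in\mathcal Y$ has some $v\in S$ with $T(v)\supseteq T(y)$. To obtain one, pick any point for each of the at most $2^m$ tight sets that occur.

## 4 Direct Reduction of a DBLP to a MILP

We now prove the two results of [6]. Both follow from Lemma 1.

### 4.1 Minimization of Piecewise Bilinear Functions

**Lemma 1.** *Let $S$ be a sample of $\mathcal Y\neq\emptyset$. Every affine function $\ell$ that is bounded below on $\mathcal Y$ attains its minimum over $\mathcal Y$ at a point of $S$.*

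*Proof.* Otherwise, among the $y\in\mathcal Y$ with $\ell(y)<\min_S\ell$, take one with the most tight rows, and take $v\in S$ with $T(v)\supseteq T(y)$. Then $B_{T(y)}(y-v)=0$, and $\ell$ decreases to $-\infty$ along the ray $y+t(y-v)$, $t\ge0$. The ray must therefore leave $\mathcal Y$. By (∗), its last feasible point has a smaller value and more tight rows than $y$, a contradiction. ∎

The sample does not depend on $\ell$, so one sample serves every $x$. This is the reason for the main result.

**Proposition 1 (Minimization of LPWB functions).** *Let $f$ be as in (2). Let $\mathcal Y_i$ be the polyhedron obtained from $\psi_i$ by making all inequalities weak, and let $S_i$ be a sample of $\mathcal Y_i$. If $g(x)=\inf_yf(x,y)$ is well-defined, then*

$$
g(x)=\min\{f_i(x,v):\ 1\le i\le n,\ \phi_i(x)\text{ holds},\ v\in S_i\},\tag{3}
$$

*where $\min\emptyset=\infty$, and $g$ is an LPWL function.*

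*Proof.* Fix $x$ and an index $i$ for which $\phi_i(x)$ holds. If $p$ satisfies $\psi_i$ and $y\in\mathcal Y_i$, then $y+t(p-y)$ satisfies $\psi_i$ for $0<t\le1$. So the affine function $f_i(x,\cdot)$ has the same infimum over $\mathcal Y_i$ as over the solutions of $\psi_i$. This infimum is at least $g(x)>-\infty$, so by Lemma 1 it equals $\min_{v\in S_i}f_i(x,v)$. Minimizing over these $i$ gives (3).

Each $f_i(x,v)$ is affine in $x$. Order the pairs $(i,v)$, and give each pair the case "this is the first pair attaining the minimum in (3)". That condition is a Boolean combination of the $\phi_j(x)$ and comparisons between affine functions of $x$. Together with the value $\infty$ where no $\phi_j$ holds, these cases put $g$ in LPWL form. ∎

Formula (3) becomes a closed form in the data once we name a sample. Let $B_T^+$ denote the pseudoinverse, and read $B_T^+b_T$ as $0$ when $T=\emptyset$. Then

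$$
S_{\mathcal Y}=\{B_T^+b_T:\ T\subseteq\{1,\dots,m\}\}\cap\mathcal Y\tag{4}
$$

is a sample of $\mathcal Y$. Indeed, given $y\in\mathcal Y$, let $v$ have least Euclidean norm in the nonempty closed set $\{y'\in\mathcal Y:T(y')\supseteq T(y)\}$, and put $T=T(v)$. By (∗), $v$ can move both ways within this set along any $r\in\ker B_T$, so $v\perp\ker B_T$. Since $B_Tv=b_T$, this means that $v=B_T^+b_T$.

### 4.2 A MILP without Enumeration

Proposition 1 already turns (1) into the minimization of an LPWL function. This is where the proof in [6] ends, the case conditions being modeled by binary indicator variables. However, [6] also seeks to avoid listing all vertices, and our samples can be large. We therefore give a MILP in which no sample appears.

**Corollary 1.** *Suppose that $g(x)>-\infty$ for all $x\in\mathcal X$. Then (1) is equivalent to the following MILP with indicator constraints:*

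$$
\begin{aligned}
\min_{x,y,u,z}\quad & c^\top x+b^\top u\\
\text{s.t.}\quad & x\in\mathcal X,\quad y\in\mathcal Y,\quad u\in\mathbb R^m,\quad z\in\{0,1\}^m,\\
& B^\top u=d+Q^\top x,\\
& z_j=0\Rightarrow u_j=0,\qquad z_j=1\Rightarrow B_jy=b_j\qquad(j=1,\dots,m).
\end{aligned}\tag{5}
$$

*Precisely, the objective of (5) equals $f(x,y)$ at every feasible point, and its minimum for each fixed $x\in\mathcal X$ is $g(x)$. Hence the optimal values agree, and the $(x,y)$ part of any optimal solution of (5) solves (1).*

*Proof.* Put $w=d+Q^\top x$, so that $f(x,y)=c^\top x+w^\top y$. At a feasible point of (5), $u$ vanishes outside the tight rows, so $w^\top y=u^\top By=u^\top b$. The objective therefore equals $f(x,y)\ge g(x)$.

If $\mathcal Y=\emptyset$, both problems are infeasible. Otherwise fix $x\in\mathcal X$. Lemma 1 gives a minimizer $y$ of $f(x,\cdot)$ over $\mathcal Y$; put $T=T(y)$. By (∗), $y$ can move both ways along any $r\in\ker B_T$, so $w\perp\ker B_T$. Thus $w$ lies in the row space of $B_T$, that is, $w=B^\top u$ with $u$ supported on $T$. Taking $z$ to be the indicator vector of $T$ gives a feasible point of value $g(x)$. ∎

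The KKT conditions would also prescribe the sign of $u$, in order to certify that $y$ is optimal. No certificate is needed here, because every feasible point of (5) carries its true cost and the outer minimization selects the best one.

## 5 Analysis of the Reduction

The proof of the results of [6] is complete. This section adds two supplements, on which that proof does not depend.

**Removing the Indicator Constraints.** Use Euclidean norms for vectors and spectral norms for matrices. Let $\kappa\ge0$ bound $\|C^+\|$ for every row submatrix $C$ of $A$ or $B$, and take

$$
M\ge\max\big\{(1+\kappa\|B\|)\|b\|,\ \ \kappa(\|d\|+\kappa\|Q\|\|a\|)\big\}.
$$

**Proposition 2.** *If $f$ is bounded below on $\mathcal X\times\mathcal Y$, the implications in (5) can be replaced by*

$$
-Mz_j\le u_j\le Mz_j,\qquad b_j-B_jy\le M(1-z_j)\qquad(j=1,\dots,m).\tag{6}
$$

*The optimal value is unchanged, and every optimal solution still solves (1).*

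*Proof.* Since $By\le b$, the inequalities (6) enforce the implications. It suffices to show that, when (1) is feasible, some optimal solution of (5) satisfies (6).

By Lemma 1, applied first to $y$ and then to $x$, any feasible pair can be replaced by one in $S_{\mathcal X}\times S_{\mathcal Y}$ without increasing $f$. Here both samples are defined as in (4). This finite set thus contains an optimal pair $(x,y)$, for which $\|x\|\le\kappa\|a\|$ and $\|y\|\le\kappa\|b\|$. In the proof of Corollary 1, use this $y$ and $u_T=(B_T^+)^\top w$. Then $\|u\|\le M$ and $\|b-By\|\le M$, so (6) holds. ∎

For integer $A$ and $B$, one may take $\kappa=\Delta^{\max(n_x,n_y)}$ with any $\Delta\ge\max\{1,\|A\|,\|B\|\}$. To see this, let $C$ be a row submatrix of rank $\rho\ge1$. The product of the nonzero eigenvalues of $C^\top C$ is, up to sign, a coefficient of its characteristic polynomial, hence a positive integer. All singular values of $C$ are at most $\Delta$, so the least nonzero one is at least $\Delta^{1-\rho}$. After clearing denominators, a rational DBLP that is bounded below therefore converts to an ordinary MILP in polynomial time.

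**Size of the Two Representations.** Formula (3) can be exponentially long, but in the worst case so is every explicit case form of $g$. Take $f=\sum_{k=1}^q(x_k-1)y_k$ with $x\in[0,2]^q$ and $y\in[0,1]^q$. Then $g(x)=\sum_k\min\{x_k-1,0\}$ agrees with $2^q$ different affine functions on open boxes. Finitely many hyperplanes cannot cover an open box, so each of these functions must occur as a case value. For the same instance, (5) has $2q$ binary variables.

## 6 Conclusion and Future Work

The reduction of Jeong, Sanner and Kumar follows from a single fact: an affine function that is bounded below cannot do better than arbitrary representatives of the tight sets. When the inner minimum is well-defined, this fact gives both its closed form and a MILP that requires no enumeration.

We make no claim about solver performance. The decision diagrams of [6] can be much smaller than (3) on structured inputs, and our worst-case constant $M$ may give weak relaxations. An experimental comparison of (5) with symbolic variable elimination remains to be done.
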